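# Without Shuffling, Every Incremental Method Is Slow at Small Epoch Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Cha and Yun (2025) showed that constant-step Incremental Gradient Descent (IGD) is slow on smooth, strongly convex finite sums when the number of epochs $K$ is below the condition number $\kappa$. We determine how much of this slowness the data order forces, by finding the minimax error over all first-order methods. We keep their assumptions: $F$ is $\mu$-strongly convex, its $n$ components are smooth but may be nonconvex, and $\|\nabla f_i-\nabla F\|\le G+P\|\nabla F\|$. For an initial gap $\Delta$ and $K\le c_0\sqrt\kappa$, every method that follows a prescribed order has worst-case error

$$\Omega\Big(\min\Big\{\Delta,\ \frac{G^2}{(1-P)_+^2\,\mu K}\Big\}\Big).$$

This holds with any step sizes, memory and internal randomness. It also holds for deterministic methods that choose their own order. Above a mild epoch threshold, we give a method that attains this rate in every order, up to logarithms, and we show that IGD misses it by a factor of $K$. There is a sharp transition at $P=1$: from that value on, every such method needs $\Omega(\sqrt\kappa)$ epochs, as full-batch accelerated descent does. For $P=0$, we find the optimal number of gradient evaluations for every $n$, up to logarithms.

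## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x).$$

An *incremental* method reads one component per step, and every component once per epoch. The simplest example is IGD, which takes a gradient step on each of $f_1,\dots,f_n$ in turn. On ill-conditioned problems, the number of epochs $K$ is often far below the condition number $\kappa$. This is the *small epoch regime*.

In this regime, with-replacement SGD reaches error $\tilde O(G^2/(\mu nK))$, where $G$ measures the disagreement between component gradients. Kim et al. (2025) proved that IGD can be much slower. Its error can be $G^2/(\mu K)$ when all components share a Hessian, and exponentially large in $\kappa/K$ when some are nonconvex.

Those results concern one update rule with a constant step size, so they leave the cause of the slowdown open. Their hard instances are quadratics in at most four dimensions, which a method with memory can solve exactly in a constant number of epochs. Step-size schedules, momentum, variance reduction or deterministic reordering might therefore remove the slowdown. We ask:

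> *What is the smallest error that any method can guarantee after $K$ passes over unshuffled data?*

We answer this question, up to logarithmic factors, under the general assumptions of Kim et al.

### 1.1 Summary of Our Contributions

**Table 1.** Worst-case optimality gap under $\|\nabla f_i-\nabla F\|\le G+P\|\nabla F\|$. All entries are capped at the initial gap $\Delta$.

| Method | Epochs | $P<1$ | $P\ge1$ | Source |
|---|---|---|---|---|
| Best incremental method¹ | $K\le c_0\sqrt\kappa$ | $\tilde\Theta\big(\frac{G^2}{(1-P)^2\mu K}\big)$ | $\Theta(\Delta)$ | Theorems 3.1, 4.1, 4.2 |
| IGD, best constant step² | $K\le\kappa/106$ | $\Theta\big(\frac{G^2}{(1-P)^2\mu}\big)$ | $\Theta(\Delta)$ | Theorem 3.2 |
| With-replacement SGD | $K\gtrsim(1+P^2)\kappa/n$ | $\tilde O\big(\frac{G^2}{\mu nK}\big)$ | $\tilde O\big(\frac{G^2}{\mu nK}\big)$ | Stich (2019) |

¹ For $P<1$, the upper bound needs $K\gtrsim1+\sqrt{\kappa/n}/(1-P)$. For $P=0$, $K\gtrsim 1+\sqrt\kappa/n$ suffices.
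² For $P<1$, the upper bound needs $K\gtrsim\kappa/((1-P)n)$.

- In Section 3.1, we prove a lower bound for all first-order methods. The factor $n$ lost against with-replacement SGD cannot be recovered by changing the update rule.
- In Section 3.2, we find the exact order of the error of IGD. For $P<1$ it loses a further factor of $K$.
- In Section 4, we match the lower bound, including its dependence on $1-P$. For $P=0$, the optimal number of gradient evaluations for accuracy $\epsilon$ is $\tilde\Theta(\sqrt\kappa+n\min\{\sqrt\kappa,G^2/(\mu\epsilon)\})$.

## 2 Preliminaries

Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. The symbols $\lesssim,\gtrsim,\tilde O,\tilde\Theta$ hide universal constants and polylogarithmic factors in the problem parameters. The letters $c_0,C,C_0,C_1$ denote positive universal constants.

### 2.1 Definitions and Assumptions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-strongly convex* if it stays convex after subtracting $\frac\mu2\|x\|^2$. The following are Assumptions 2.3 and 2.4 of Kim et al. (2025).

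**Assumption 2.1.** $F$ is $\mu$-strongly convex, and every $f_i$ is $L$-smooth.

**Assumption 2.2.** $\|\nabla f_i(x)-\nabla F(x)\|\le G+P\|\nabla F(x)\|$ for all $x$ and $i$.

Let $x^*$ be the minimizer of $F$, let $F^*=F(x^*)$, and set

$$\kappa=L/\mu,\qquad \beta=(1-P)_+ .$$

We take $G>0$ and read $G/0$ as $\infty$. Methods start at the origin. We write $\mathcal F$ for the class of instances, in any dimension, that satisfy both assumptions and $F(0)-F^*\le\Delta$.

### 2.2 Algorithms

A method runs for $nK$ steps and knows the parameters of $\mathcal F$. At step $t$, it chooses a point and receives the value and gradient of $f_{i_t}$ there. At the end it outputs a point $\hat x$. Queries and output may depend in any way on earlier answers.

Our upper bounds hold whenever the indices in each epoch form a permutation of $[n]$, even an adversarial one.

Our lower bound covers two types of methods.

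- **(R)** The method may be randomized, and $i_1,\dots,i_{nK}$ is any prescribed sequence, such as the cyclic order of IGD.
- **(D)** The method is deterministic and chooses each $i_t$ adaptively.

For the lower bound, we also allow up to $Q$ adaptive queries to $f_{i_t}$ within step $t$, for any finite $Q$.

### 2.3 What Is Already Known?

**Permutation-based SGD.** Safran and Shamir (2021) proved a lower bound of order $G^2/(\mu nK)$ for randomly shuffled SGD in the small epoch regime. For smooth convex components, Liu (2026) showed that random reshuffling achieves the rate of with-replacement SGD after any number of epochs. Kim et al. (2025) gave three small epoch lower bounds for IGD, using instances with $P=0$, $1$ and $3$. Cha et al. (2023) gave lower bounds that hold for every choice of permutations. All of these lower bounds fix the SGD update.

**Lower bounds for general methods.** The closest work is that of Woodworth and Srebro (2016), which builds on Arjevani and Shamir (2015). They show that deterministic methods need $\tilde\Omega(n\sqrt\kappa)$ queries on smooth, strongly convex sums, with no bound imposed on gradient errors. For $G$-Lipschitz, $\mu$-strongly convex components with proximal oracles, they obtain the tight deterministic complexity $\Theta(nG/\sqrt{\mu\epsilon})$. This corresponds to error $G^2/(\mu K^2)$.

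**Full-batch acceleration.** One epoch spent at a single point returns $F$ and $\nabla F$ there. Accelerated gradient descent (AGD; Nesterov, 2004) therefore reaches error $\epsilon\le\Delta$ in $O(\sqrt\kappa\log(4\Delta/\epsilon))$ epochs, in any order. Polynomial rates in $K$ can thus be optimal only for $K\lesssim\sqrt\kappa$.

### 2.4 Why Do Existing Constructions Stop at $1/K^2$?

The standard hard function is a chain of $N\approx K$ links, whose coordinates must be discovered one at a time. If each link carries a force $\alpha$, an unfinished chain leaves an error of about $\alpha^2/(\mu N)$. Earlier proofs give alternate links to different components. The components then disagree on all links at once, so $G\approx\alpha\sqrt N$, and the bound is $G^2/(\mu N^2)$.

We give the whole chain to every component and alter only the link at the frontier of discovery. Then $G\approx\alpha$. Perturbing only the frontier, through a smooth gate on later coordinates, is an idea that Arjevani et al. (2023) used for nonconvex stochastic optimization.

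Our setting adds two requirements. The average must remain strongly convex. Moreover, to locate the threshold at $P=1$, the gradient of the perturbation must be bounded everywhere by $\|\nabla F\|$ with constant exactly one, up to an arbitrarily small additive term.

## 3 Lower Bounds in the Small Epoch Regime

### 3.1 A Barrier for All Incremental Methods

**Theorem 3.1.** *Let $n\ge2$, $G,\Delta>0$, $P\ge0$ and $1\le K\le c_0\sqrt\kappa$. For every $K$-epoch method of type (R) or (D), with any finite $Q$, there is an instance in $\mathcal F$ on which, with probability at least $0.9$,*

$$F(\hat x)-F^*\ \ge\ \min\Big\{\frac\Delta4,\ \frac{G^2}{128\,(1-P)_+^2\,\mu K}\Big\}.$$

The proof is in Appendix A.1. For $P=0$, this is the rate that Kim et al. proved for constant-step IGD. Once their identical-Hessian restriction is dropped, it binds every method.

For $P\ge1$, the bound is $\Delta/4$, however small $G$ is and however large $n$ is. Random sampling has no such threshold, as Table 1 shows.

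For the cyclic order and even $n$, the instance has only two distinct components, stored in two consecutive blocks. This resembles a dataset sorted by class. For fixed $P<1$ and type (R), dimension $O(K^5\log(QnK))$ suffices.

### 3.2 How Far Is IGD from the Barrier?

**Theorem 3.2.** *Let $n\ge2$ and $1\le K\le\kappa/106$. There is a two-dimensional instance in $\mathcal F$ on which the last iterate of IGD, with any constant step size, has error at least*

$$\tfrac18\min\{\Delta,\ G^2/(\beta^2\mu)\}.$$

*Conversely, if $P<1$, the step size $1/L$ gives error at most $e^{-\beta nK/\kappa}\Delta+G^2/(2\beta^2\mu)$ on every instance in $\mathcal F$, in any order.*

The proof is in Appendix A.2. The worst-case error of IGD thus stays on a plateau until $K$ is of order $\kappa$. The next section shows that a better method keeps improving.

## 4 Optimal Methods in the Small Epoch Regime

Our methods use incremental steps to find a point where a full gradient is useful, and then spend an epoch computing that gradient. The outer loop is a form of the accelerated proximal extragradient method of Monteiro and Svaiter (2013); see also Kovalev et al. (2022). The main difficulty is to implement Step 2 when a different component arrives at every step.

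**Algorithm 1.** *Input:* $\theta\in(0,1]$, a tolerance $\Gamma$, and a count $M$. Set $\Lambda=\mu(1+\theta)/\theta^2$ and $x=v=0$. Repeat the following $M$ times, then output $x$.

1. Set $z=(x+\theta v)/(1+\theta)$.
2. Find a point $y$ that is *admissible*, meaning
$$2\Lambda\langle\nabla F(y),z-y\rangle\ \ge\ \|\nabla F(y)\|^2-\Gamma^2.\tag{1}$$
3. Spend one epoch at $y$ to obtain $\nabla F(y)$.
4. Set $v\leftarrow\big(v+\theta y-\theta\nabla F(y)/\mu\big)/(1+\theta)$ and $x\leftarrow y$.

### 4.1 Convergence for Every $P<1$

**Theorem 4.1.** *Let $P<1$ and $0<\epsilon\le\Delta$. There is a deterministic method with one query per step that, on every instance in $\mathcal F$ and for any permutations, reaches error $\epsilon$ within*

$$O\Big(\min\Big\{\sqrt\kappa,\ 1+\frac{G^2}{\beta^2\mu\epsilon}+\frac1\beta\sqrt{\frac\kappa n}\Big\}\,\log^2(2n)\,\log\frac{4\Delta}\epsilon\Big)$$

*epochs. In particular, if $K\gtrsim1+\beta^{-1}\sqrt{\kappa/n}$, then*

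$$F(\hat x)-F^*\lesssim\frac{G^2}{(1-P)^2\mu K}.$$

The proof is in Appendix B.1. Step 2 runs IGD on a regularized objective. When $P$ is close to one, this run need not converge. However, every step taken from an inadmissible point decreases the regularized objective by a definite amount. We bisect the stored trajectory to find a step with at most the average decrease. The starting point of that step is either admissible or much closer to optimal in value.

Theorems 3.1 and 4.1 together give the minimax rate. For fixed $P<1$ and $K$ at least polylogarithmic, the epoch condition is weaker than the condition $K\gtrsim\kappa/n$ in the upper bounds of Kim et al.

### 4.2 Full Acceleration for $P=0$

**Theorem 4.2.** *Let $P=0$ and $0<\epsilon\le\Delta$. There is a deterministic method that uses one component gradient per step, stores $O(1)$ vectors, and for any permutations reaches error $\epsilon$ on $\mathcal F$ within*

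$$\tilde O\Big(\sqrt\kappa+n\min\Big\{\sqrt\kappa,\ 1+\frac{G^2}{\mu\epsilon}\Big\}\Big)$$

*steps. Suppose also that $n\ge2$, $\kappa\ge c_0^{-2}$ and $\epsilon<\min\{\Delta/4,G^2/(128\mu)\}$. Then this count is optimal, up to logarithms, among methods of type (R) or (D) with $Q=1$ that succeed with probability at least $1/2$.*

The proof is in Appendix B.2. Here Step 2 combines two known ideas: the stability of acceleration under bounded gradient errors (d'Aspremont, 2008; Schmidt et al., 2011), and recursive regularization (Allen-Zhu, 2018).

### 4.3 Comparison with Other Methods

**Random sampling.** For $P=0$, accelerated with-replacement SGD needs $\tilde O(\sqrt\kappa+G^2/(\mu\epsilon))$ steps (Ghadimi and Lan, 2013). By Theorem 4.2, a worst-case order leaves the first term unchanged and multiplies the second by $n$, until full-batch AGD becomes cheaper.

**Adaptive orders.** Type (D) includes gradient balancing (Lu et al., 2022) with a deterministic balancing rule and initial order. For large $n$ and $K\le c_0\sqrt\kappa$, no such rule can match with-replacement SGD on all of $\mathcal F$. The fast permutation of Kim et al. (Theorem 3.7) is consistent with this, since it uses strongly convex components and the gradients at $x^*$.

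**Distributed optimization.** Suppose each $f_i$ is held by its own machine. One epoch with large $Q$ simulates one communication round, so Theorem 3.1 applies. Conversely, the incremental steps of Appendix B.1 can all run on one machine without communication. In the parameter range of the optimality claim in Theorem 4.2, now with any $P$, the optimal number of rounds is therefore $\tilde\Theta(\min\{\sqrt\kappa,G^2/(\beta^2\mu\epsilon)\})$.

## 5 Conclusion

The slowness of IGD at small epoch counts has two causes. For fixed $P<1$, the unshuffled order costs a factor of $n$ against random sampling, and no method avoids it. The IGD update costs another factor of $K$, which can be removed. For $P\ge1$, unshuffled incremental access needs as many epochs as full-batch acceleration, up to a logarithm.

Our lower bound uses nonconvex components and growing dimension, and we do not claim that the rate is tight without them. For $0<P<1$, we have also not determined the optimal error below the epoch threshold of Theorem 4.1.

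## Appendix A. Proofs for Lower Bounds

### A.1 Proof of Theorem 3.1

We build a chain, construct functions that hide its frontier, and then embed and rescale the result. The division into rounds, the dead zones and the random rotation follow Woodworth and Srebro (2016). The radial map that bounds the queries follows Carmon et al. (2020).

#### A.1.1 Construction of the chain

Let $N=3K+1$, $m=1/(16N^2)$ and $\gamma=1/100$. A parameter $\nu\in(0,\gamma]$ will be chosen later.

Fix a $C^\infty$ function $\chi:\mathbb R\to\mathbb R$ with $\chi=0$ on $(-\infty,1]$, $\chi'=1$ on $[3,\infty)$, and $0\le\chi''\le1$. For $\xi\in\mathbb R^N$, define

$$H(\xi)=-\xi_1+\sum_{j=2}^N\chi(\xi_{j-1}-\xi_j).$$

We call the $j$-th summand *link $j$*. The function $H$ is convex and $4$-smooth, and $\|\nabla H\|\le\sqrt N$. Since $\chi(s)\ge(s-3)_+$, telescoping links $2,\dots,j$ gives

$$H(\xi)\ge-\xi_j-3N\qquad\text{for every }j\in[N].\tag{2}$$

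#### A.1.2 Construction of the hiding functions

Let $\rho(r)=(r-\nu)_+^2/r$, with $\rho(0)=0$, and let $w(s)=\nu+\gamma\chi'(s)$. Define

$$\psi(s,q)=\big(\chi(s-q)-\chi(s)\big)\Big(1-\frac{\rho(|q|)}{w(s)}\Big)_+^2 .$$

For $|q|<\nu$, subtracting $\psi$ from $\chi(s-q)$ removes all dependence on $q$. Outside this range the cutoff falls almost linearly in $|q|$, which produces the negative term in (3).

**Lemma A.1.** *The function $\psi$ is $C$-smooth, uniformly in $\nu$, and $|\psi(s,q)|\le|q|$. Both $\psi$ and $\nabla\psi$ vanish outside $W=\{(s,q):\rho(|q|)<w(s)\}$. On $W$, we have $|q|\le4\gamma$ and*

$$\|\nabla\psi(s,q)\|\le\chi'(s)-40|q|+600\nu.\tag{3}$$

*Proof.* Write

$$r=|q|,\quad \tau=\chi'(s),\quad u=\rho/w,\quad \delta=\chi(s-q)-\chi(s),\quad k=(1-u)_+^2 .$$

Then $\psi=\delta k$ has a locally Lipschitz gradient, and it vanishes to first order where $u\ge1$. Also $|\delta|\le r$. Direct differentiation gives

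$$\rho\ge r-2\nu,\qquad 0\le\rho'\le1,\qquad 0\le r\rho'-\rho\le2\nu,\qquad |\rho''|\le2/r\ \ (r\ne0,\nu).$$

Now work on $W$, where $0\le u<1$. There $r\le w+2\nu\le\min\{3w,4\gamma\}$ and $\gamma\tau\le w\le1$. Taylor's theorem gives

$$|\delta+\tau q|\le r^2/2,\qquad\|\nabla\delta-(0,-\tau)\|\le2r.$$

Moreover, $\partial_qu=\operatorname{sgn}(q)\rho'/w$ and $\partial_su=-uw'/w$, with $0\le w'\le\gamma$. Hence $\|\nabla k\|\le4/w$ and $|\partial_sk|\le2\gamma/w$.

*Smoothness.* The bounds above give $|\delta|\le Cwr$ and $\|\nabla\delta\|\le Cw$, and clearly $\|\nabla^2\delta\|\le C$. Since $w''$ is bounded, almost everywhere on $W$,

$$\|\nabla^2k\|=O\big(w^{-2}+(wr)^{-1}\big)=O\big((wr)^{-1}\big).$$

By the product rule, $\|\nabla^2\psi\|$ is bounded by a universal constant almost everywhere. This proves smoothness.

*Gradient bound.* We compare $\nabla\psi=k\nabla\delta+\delta\nabla k$ with the vector

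$$V=\Big(0,\ -\tau(1-u)^2+2\tau(1-u)\frac{r\rho'}{w}\Big).$$

The difference consists of three terms:

- $k\,(\nabla\delta-(0,-\tau))$, of norm at most $2r$;
- $(\delta+\tau q)\nabla k$, of norm at most $2r^2/w\le6r$;
- $(-\tau q\,\partial_sk,\,0)$, of norm at most $2\gamma\tau r/w\le2r$.

Replacing $r\rho'/w$ by $u$ changes $V$ by at most $4\tau\nu/w\le400\nu$. Its second entry then becomes $-\tau(1-u)(1-3u)$.

We have $|(1-u)(1-3u)|\le1-u/2$ on $[0,1]$: the left side is at most $1-u$ for $u\le1/3$, and at most $1/3$ otherwise. Finally,

$$\tau u=(w-\nu)u/\gamma\ge(\rho-\nu)/\gamma\ge100(r-3\nu).$$

Therefore $\|\nabla\psi\|\le\tau-50r+150\nu+10r+400\nu$, which implies (3). ∎

For $2\le j\le N$, define

$$\phi_j(\xi)=\Big(1-64\sum_{l>j}\big(|\xi_l|-\tfrac18\big)_+^2\Big)_+^2,\qquad h_j(\xi)=\psi(\xi_{j-1},\xi_j)\,\phi_j(\xi).$$

For weights $\omega=(\omega_2,\dots,\omega_N)\in[-1,1]^{N-1}$, let $H_\omega=H-\sum_j\omega_jh_j$.

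**Lemma A.2.** *The following hold for every such $\omega$.*

1. *$H_\omega$ is $C$-smooth.*
2. *$\|\nabla H_\omega(\xi)-\nabla H(\xi)\|\le\min\{1,\|\nabla H(\xi)+m\xi\|\}+600\nu$ for all $\xi$.*
3. *If $\omega_j=1$ and $|\xi_l|<\nu$ for all $l\ge j$, then $H_\omega(\xi)=H_\omega(\xi_{<j},0)$. The right side does not depend on $\omega_j,\dots,\omega_N$.*

*Proof.* The support of $h_j$ lies in

$$U_j=\{\xi:\ \xi_{j-1}\ge\tfrac12,\ \ |\xi_l|\le\tfrac14\text{ for all }l\ge j\}.$$

These closed sets are pairwise disjoint, so it suffices to prove the first two claims for a single $h_j$.

The sum inside $\phi_j$ is the squared distance to a convex set. It is therefore $2$-smooth, and its gradient has norm at most $1/4$ where $\phi_j>0$. Hence $0\le\phi_j\le1$, $\|\nabla\phi_j\|\le32$, and $\phi_j$ is $C$-smooth. Lemma A.1 shows that $\psi$ and $\nabla\psi$ are bounded and that $\psi$ is smooth. Claim 1 follows.

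Suppose $\nabla h_j(\xi)\ne0$. Then $\xi\in U_j$ and $(\xi_{j-1},\xi_j)\in W$, so

$$\|\nabla h_j\|\le\|\nabla\psi\|+32|\xi_j|\le\chi'(\xi_{j-1})-8|\xi_j|+600\nu.$$

On $U_j$, link $j+1$ is inactive or absent. Thus

$$|\partial_jH+m\xi_j|=|\chi'(\xi_{j-1}-\xi_j)-m\xi_j|\ge\chi'(\xi_{j-1})-2|\xi_j|.$$

Together with $\chi'\le1$, this proves claim 2.

Under the hypothesis of claim 3, link $l$ and $h_l$ vanish for $l>j$. Link $j$ minus $h_j$ equals $\chi(\xi_{j-1})$. For $l<j$, the coordinates $\xi_{\ge j}$ enter $h_l$ only through $\phi_l$, which ignores coordinates smaller than $1/8$ in absolute value. Finally, $h_l(\xi_{<j},0)=0$ for all $l\ge j$. ∎

#### A.1.3 Embedding and scaling

Fix a smooth, concave, nondecreasing function $\varsigma:[0,\infty)\to[0,2]$ that equals $t$ on $[0,1]$ and is eventually constant. Define $\pi(x)=R\,\varsigma(\|x\|/R)\,x/\|x\|$, with $\pi(0)=0$.

This map is the identity on the ball of radius $R$, and $\|\pi(x)\|\le\min\{\|x\|,2R\}$. Its Jacobian has norm at most $1$ and is $(C_0/R)$-Lipschitz. Choose $R=2(C_0+1)\sqrt N/m$.

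Let $B=[b_1,\dots,b_N]\in\mathbb R^{d\times N}$ have orthonormal columns, and let the weight vectors $\omega^1,\dots,\omega^n$ sum to zero. With $\xi=B^\top\pi(x)$, set

$$\bar f_i(x)=H_{\omega^i}(\xi)+\frac m2\|x\|^2,\qquad \bar F(x)=\frac1n\sum_i\bar f_i(x)=H(\xi)+\frac m2\|x\|^2 .$$

*Curvature.* The Hessian of $x\mapsto H(B^\top\pi(x))$ is at least $-(C_0\sqrt N/R)I\succeq-\frac m2I$. Hence $\bar F$ is $\frac m2$-strongly convex. Since $H_\omega$ is $C$-smooth and $\|\nabla H_\omega\|\le\sqrt N+7$, each $\bar f_i$ is $C_1$-smooth.

*Gradient errors.* If $\|x\|\le R$, then $B^\top\nabla\bar F(x)=\nabla H(\xi)+m\xi$. Otherwise, $\|\nabla\bar F(x)\|\ge mR-\sqrt N\ge1$. In both cases, Lemma A.2 gives

$$\|\nabla\bar f_i-\nabla\bar F\|\le\min\{1,\|\nabla\bar F\|\}+600\nu\le\beta+P\|\nabla\bar F\|+600\nu.\tag{4}$$

*Values.* We have $\bar F(0)=0$. The point $x=(mN)^{-1}\sum_jb_j$ lies in the ball of radius $R$, and $\bar F(x)=-1/(2mN)=-8N$. Averaging (2) over $j$ gives, for every $x$,

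$$\bar F(x)\ge-\|x\|/\sqrt N-3N+\tfrac m2\|x\|^2\ge-11N.$$

Using (2) once more with $j=N$, we obtain

$$\bar F(0)-\bar F^*\le11N,\qquad\quad \bar F(x)-\bar F^*\ge4N\ \text{ whenever }|\xi_N|<\nu.\tag{5}$$

Now rescale. Set

$$\ell=32\mu N^2,\qquad\alpha^2=\min\Big\{2\mu N\Delta,\frac{G^2}{4\beta^2}\Big\},\qquad\nu=\min\Big\{\gamma,\frac{G}{1200\alpha}\Big\},$$

and let $f_i(x)=(\alpha^2/\ell)\,\bar f_i(\ell x/\alpha)$. We check that this instance lies in $\mathcal F$.

- $F$ is strongly convex with modulus $\ell m/2=\mu$.
- Since $N\le4K$, each $f_i$ is $512C_1\mu K^2$-smooth. This is at most $L$ for $c_0=(512C_1)^{-1/2}$.
- By (4), the gradient error is at most $\beta\alpha+600\nu\alpha+P\|\nabla F\|\le G+P\|\nabla F\|$.
- By (5), the initial gap is at most $11\alpha^2/(32\mu N)\le\Delta$.

Also by (5), any point with $|\xi_N|<\nu$ has error at least

$$\frac{\alpha^2}{8\mu N}\ \ge\ \min\Big\{\frac\Delta4,\frac{G^2}{128\beta^2\mu K}\Big\}.$$

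It remains to choose $B$ and the weights so that the output has $|\xi_N|<\nu$. We work in the unscaled coordinates.

#### A.1.4 Each round reveals at most one direction

Split the steps into consecutive rounds of at most $b=\lfloor n/2\rfloor$ steps. Since $n\le3b$, we can use $3K$ rounds, some possibly empty. Label them $j=2,\dots,N$.

Let $S_j$ be a set of $b$ indices that contains all those used in round $j$. Set $\omega_j^i=1$ for $i\in S_j$, and $\omega_j^i=-b/(n-b)$ otherwise. These weights lie in $[-1,1]$ and sum to zero over $i$.

Consider a *simulated run*, in which a round-$j$ query to component $i$ is answered using the function

$$x\mapsto H_{\omega^i}(\xi_{<j},0)+\tfrac m2\|x\|^2.$$

These answers depend only on $b_1,\dots,b_{j-1}$ and $S_2,\dots,S_{j-1}$. Count the output as an extra query of round $N$. Let $\mathcal E$ be the event that, for every $j$, each round-$j$ query $x$ of the simulated run satisfies

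$$|\langle b_l,\pi(x)\rangle|<\nu\qquad\text{for all }l\ge j.$$

Claim 3 of Lemma A.2 holds on an open set, so on $\mathcal E$ all simulated values and gradients are correct. By induction over queries, the real and simulated runs coincide on $\mathcal E$. In particular, the output has $|\xi_N|<\nu$.

**Type (D).** Take $d=QnK+N+1$ and any unit vector $b_1$. After simulating round $j$, fix $S_j$. Then choose $b_j$ orthogonal to all earlier $b_l$ and all queries so far. Since $\pi(x)$ is a multiple of $x$, the event $\mathcal E$ holds.

**Type (R).** The prescribed order determines the sets $S_j$ in advance. Draw $B$ uniformly at random. The simulated queries of round $j$ depend only on the method's random seed and on $b_1,\dots,b_{j-1}$. Given these, each $b_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Concentration on the sphere and a union bound give

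$$\Pr(\mathcal E^c)\le2N(QnK+1)\exp\Big(-\frac{(d-N)\nu^2}{8R^2}\Big).$$

This is at most $0.1$ for some $d=O(K^5\nu^{-2}\log(QnK))$. By averaging, some fixed $B$ has $\Pr(\mathcal E)\ge0.9$ over the seed. For $P<1$ we have $\nu\ge\beta/600$, which gives the dimension stated in Section 3.1. ∎

### A.2 Proof of Theorem 3.2

**Lower bound.** Let $D^2=\min\{\Delta/\mu,\ G^2/(\beta\mu)^2\}$ and $w=4D/\kappa$. Define

$$F(a,b)=\tfrac\mu2a^2+\tfrac L2b^2,\qquad e(a)=\int_0^a\mu\min\{|s|,D\}\sin(s/w)\,ds.$$

Start at $(D,D/\sqrt\kappa)$, which a translation moves to the origin. The first $\lfloor n/2\rfloor$ components are $F+e$, and the next $\lfloor n/2\rfloor$ are $F-e$. If $n$ is odd, the last component is $F$.

The initial gap is $\mu D^2\le\Delta$, and

$$|e'|\le\min\{\mu D,\|\nabla F\|\}\le\beta\mu D+P\|\nabla F\|\le G+P\|\nabla F\|.$$

In the variable $a$, each component has smoothness at most $2\mu+L/4\le L/2$. The instance therefore lies in $\mathcal F$.

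If $\eta\ge2/L$, then $|b|$ never decreases, and the error is at least $\mu D^2/2$.

If $\eta<2/L$, each update of $a$ is a nondecreasing map, so $a$ cannot cross a fixed point of that map. On $[0,D]$, the derivatives of $F\pm e$ in $a$ are $\mu a(1\pm\sin(a/w))\ge0$. They vanish at $0$ and at points spaced $2\pi w$ apart. Hence $a$ stays in $[0,D]$, and each of the two blocks lowers it by at most $2\pi w$. The leftover component lowers it by at most $2D/\kappa$.

One epoch thus lowers $a$ by at most $(16\pi+2)D/\kappa\le53D/\kappa$. After $K\le\kappa/106$ epochs we still have $a\ge D/2$, and the error is at least $\mu D^2/8$.

**Upper bound.** For an $L'$-smooth function $\Phi$ and any vector $\zeta$, the descent lemma gives

$$\Phi(y)-\Phi\Big(y-\frac{\nabla\Phi(y)+\zeta}{L'}\Big)\ge\frac{\|\nabla\Phi(y)\|^2-\|\zeta\|^2}{2L'}.\tag{6}$$

For $P<1$, Assumption 2.2 and Jensen's inequality with weights $P$ and $\beta$ give

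$$\|\nabla f_i-\nabla F\|^2\le P\|\nabla F\|^2+G^2/\beta.\tag{7}$$

Apply (6) with $\Phi=F$, and use $\|\nabla F\|^2\ge2\mu(F-F^*)$. Each step satisfies

$$F(x^+)-F^*\le(1-\beta/\kappa)(F(x)-F^*)+G^2/(2\beta L).$$

Unrolling over $nK$ steps proves the claim. ∎

## Appendix B. Proofs for Upper Bounds

Both proofs share the analysis of the outer loop. Define

$$E(x,v)=F(x)-F^*+\tfrac\mu2\|v-x^*\|^2,$$

so that $E(0,0)\le2\Delta$. Substituting (1) into Lemma B.1 below shows that each iteration of Algorithm 1 satisfies $(1+\theta)E^+\le E+\theta^2\Gamma^2/(2\mu)$. After $r$ iterations,

$$E\le2\Delta(1+\theta)^{-r}+\frac{\theta\Gamma^2}{2\mu}.\tag{8}$$

If $\theta\le\min\{1,\mu\epsilon/\Gamma^2\}$, then $M=\lceil\theta^{-1}\log_2(4\Delta/\epsilon)\rceil$ iterations give error at most $\epsilon$.

### B.1 Proof of Theorem 4.1

Set

$$\Gamma^2=\frac{2G^2}{\beta^2},\qquad\theta=\min\Big\{1,\ \frac{\mu\epsilon}{\Gamma^2},\ \beta\sqrt{\frac n\kappa}\Big\}.$$

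If $\theta<\kappa^{-1/2}$, run AGD, which meets the stated bound. Assume from now on that $\theta\ge\kappa^{-1/2}$.

For a center $z$, define

$$\lambda=\frac{\beta\Lambda}2,\qquad L'=L+\lambda,\qquad\Phi(y)=F(y)+\frac\lambda2\|y-z\|^2.$$

Let $y^*$ minimize $\Phi$, and write $e(y)=\Phi(y)-\Phi(y^*)$. An *inner step* uses whichever component comes next:

$$y^+=y-\big(\nabla f_i(y)+\lambda(y-z)\big)/L'.$$

**Step 1: Inadmissible points force descent.** Put $g=\nabla F(y)$ and $p=\lambda(z-y)$, so that $\nabla\Phi(y)=g-p$. If (1) fails, then

$$2\langle g,p\rangle<\tfrac\beta2\|g\|^2-G^2/\beta.\tag{9}$$

Let $\zeta=\nabla f_i(y)-g$. By (7) and (9),

$$\|g-p\|^2-\|\zeta\|^2\ge\tfrac\beta2\|g\|^2+\|p\|^2\ge\tfrac\beta4\|g-p\|^2.$$

By (6) and the $\lambda$-strong convexity of $\Phi$, every inner step from an inadmissible point satisfies

$$\Phi(y)-\Phi(y^+)\ge\frac{\beta\lambda}{4L'}\,e(y).\tag{10}$$

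**Step 2: Bisection.** Let $S$ be the least power of two with $S\ge8L'/(\beta\lambda)$. An *attempt* from $y_0$ runs $S$ inner steps and stores $y_0,\dots,y_S$.

It then bisects the index interval $[0,S]$, always keeping a half over which the net decrease of $\Phi$ is smallest. Each evaluation of $\Phi$ takes one epoch and also returns $\nabla F$. The bisection ends at an index $t<S$ with

$$\Phi(y_t)-\Phi(y_{t+1})\le\frac{\Phi(y_0)-\Phi(y_S)}S\le\frac{e(y_0)}S.$$

Since $\nabla F(y_t)$ is now known, we can test (1). If $y_t$ is admissible, return it. Otherwise (10) gives $e(y_t)\le e(y_0)/2$, and we start a new attempt from $y_t$. Each attempt takes at most $\lceil S/n\rceil+\log_2S+2$ epochs.

**Step 3: Few attempts suffice.** Start the first attempt at $z$, and let $D=\|z-y^*\|$, so that $e(z)\le L'D^2/2$. Suppose that $J=\lceil2\log_2(2L'/\lambda)\rceil$ attempts fail. The current point $y$ is then inadmissible, and

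$$\|\nabla\Phi(y)\|^2\le2L'e(y)\le2^{-J}L'^2D^2\le\lambda^2D^2/4.$$

Since $\lambda\|y-y^*\|\le\|\nabla\Phi(y)\|$, it follows that

$$\|p\|\ge\lambda D-\|\nabla\Phi(y)\|\ge\|\nabla\Phi(y)\|=\|g-p\|.$$

This says $2\langle g,p\rangle\ge\|g\|^2$, which contradicts (9). Hence one of the first $J$ attempts succeeds.

**Step 4: Counting epochs.** Since $1\le\kappa\theta^2\le\beta^2n$,

$$L'/\lambda\le1+2\kappa\theta^2/\beta\le3\beta n.$$

Thus $S\le48n$ and $J=O(\log(2n))$. One outer iteration takes $O(\log^2(2n))$ epochs, and multiplying by $M$ proves the theorem. ∎

### B.2 Proof of Theorem 4.2

**Upper bound.** Increasing $G$ if necessary, assume $G^2\ge\mu\epsilon$. Set

$$\Gamma=24(1+\lceil\log_2\kappa\rceil)G,\qquad\theta=\mu\epsilon/\Gamma^2.$$

If $\theta<\kappa^{-1/2}$, run AGD. Otherwise $\mu\le\Lambda\le2L$, and we implement Step 2 as follows.

Let $\Psi_0=F+\frac\Lambda2\|\cdot-z\|^2$. Expanding the square shows that $\|\nabla\Psi_0(y)\|\le\Gamma$ implies (1). To find such a point, put $\lambda_j=2^j\Lambda$ and define

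$$\Psi_{j+1}=\Psi_j+\tfrac{\lambda_j}2\|\cdot-y_j\|^2.$$

Here $y_j$ is a point within distance $8G/\lambda_j$ of the minimizer $y_j^*$ of $\Psi_j$.

The function $\Psi_j$ is $\lambda_j$-strongly convex and $(L+\lambda_j)$-smooth, and any component provides its gradient with error at most $G$. We compute $y_j$ by Lemma B.2, starting from $y_{j-1}$, with $y_{-1}=z$.

Comparing the values of $\Psi_{j+1}$ at $y_{j+1}^*$ and $y_j^*$ gives

$$\|y_{j+1}^*-y_j\|\le\|y_j^*-y_j\|\le8G/\lambda_j.\tag{11}$$

Hence $\|y_{j+1}-y_j\|\le12G/\lambda_j$. Stop at the first $J$ with $\lambda_J\ge L$, so that $J\le\lceil\log_2\kappa\rceil$. Summing a geometric series gives $\|y_J-y_j\|\le24G/\lambda_j$, and therefore

$$\|\nabla\Psi_0(y_J)\|\le\|\nabla\Psi_J(y_J)\|+\sum_{j<J}\lambda_j\|y_J-y_j\|\le16G+24JG\le\Gamma.$$

To count steps, we bound the initial distances in Lemma B.2. For $j\ge1$, use (11). For $j=0$, the same comparison of values gives $\|z-y_0^*\|\le\|z-x^*\|$. By (8) we always have $E\le3\Delta$, so $x$, $v$ and hence $z$ lie within $\sqrt{6\Delta/\mu}$ of $x^*$.

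All stages together thus take $\tilde O(1+\sqrt{L/\Lambda})=\tilde O(1+\theta\sqrt\kappa)$ steps. Finishing the current epoch and computing $\nabla F(y_J)$ takes at most $2n$ more. Over $M$ iterations, the total is $\tilde O(\sqrt\kappa+n/\theta)$. The added quadratics combine into a single one, so $O(1)$ stored vectors suffice.

**Lower bound.** Theorem 3.1 gives the term $n\min\{\sqrt\kappa,G^2/(\mu\epsilon)\}$.

The term $\sqrt\kappa$ is classical, and it also follows from Appendix A.1. For $1\le T\le c_0\sqrt\kappa$ queries, take $N=T+1$, all weights zero, and $\alpha^2=2\mu N\Delta$. If query $t$ has $|\xi_l|<\nu$ for all $l\ge t$, its answer depends only on $b_1,\dots,b_t$. The argument of Section A.1.4, with one query per round, then shows that the error is at least $\Delta/4$ with probability at least $0.9$. ∎

### B.3 Technical Lemmas

**Lemma B.1.** *Let $F$ be $\mu$-strongly convex and $\theta>0$. For any $x,v,y$, set*

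$$g=\nabla F(y),\qquad z=\frac{x+\theta v}{1+\theta},\qquad v^+=\frac{v+\theta y-\theta g/\mu}{1+\theta}.$$

*Then*

$$(1+\theta)E(y,v^+)\le E(x,v)-(1+\theta)\langle g,z-y\rangle+\frac{\theta^2}{2\mu}\|g\|^2.$$

*Proof.* The point $v^+$ minimizes the quadratic

$$q(u)=\tfrac\mu2\|u-v\|^2+\theta\langle g,u-y\rangle+\tfrac{\theta\mu}2\|u-y\|^2.$$

Hence $q(x^*)-q(v^+)=\frac{\mu(1+\theta)}2\|v^+-x^*\|^2$. Strong convexity gives $q(x^*)\le\frac\mu2\|x^*-v\|^2-\theta(F(y)-F^*)$. Dropping the last term of $q$ and minimizing gives $q(v^+)\ge\theta\langle g,v-y\rangle-\frac{\theta^2}{2\mu}\|g\|^2$. Combine these three facts, and add $F(y)\le F(x)-\langle g,x-y\rangle$. ∎

**Lemma B.2.** *Let $\Psi$ be $\sigma$-strongly convex and $L'$-smooth, with gradients available up to arbitrary errors of norm at most $G$. From a point within distance $D$ of the minimizer, one can reach a point within distance $8G/\sigma$ in*

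$$O\Big(\sqrt{L'/\sigma}\,\log\big(2+\sqrt{L'\sigma}\,D/G\big)\Big)$$

*steps.*

*Proof.* Define $E$ as above for $\Psi$ and $\sigma$, and let $\vartheta=\sqrt{\sigma/L'}$. Start with $x=v$ at the given point, so that $E_0\le L'D^2$. With $\tilde g$ the inexact gradient at $z=(x+\vartheta v)/(1+\vartheta)$, iterate

$$x^+=z-\tilde g/L',\qquad v^+=\frac{v+\vartheta z-\vartheta\tilde g/\sigma}{1+\vartheta}.$$

For an exact gradient, Lemma B.1 with $y=z$, together with (6), gives $E^+\le E/(1+\vartheta)$.

An error of norm $G$ moves $x^+$ by at most $G/L'$ and $v^+$ by at most $\vartheta G/\sigma$. The function $\sqrt{\Psi-\Psi^*}$ is $\sqrt{L'/2}$-Lipschitz, because $\|\nabla\Psi\|^2\le2L'(\Psi-\Psi^*)$. The square root of each of the two terms of $E^+$ therefore changes by at most $G/\sqrt{2L'}$.

Since $(1+\vartheta)^{-1/2}\le1-\vartheta/4$ on $[0,1]$, the triangle inequality gives

$$\sqrt{E^+}\le(1-\vartheta/4)\sqrt E+G/\sqrt{L'}.$$

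Hence $\sqrt{E_t}\le e^{-\vartheta t/4}\sqrt{L'}D+4G/\sqrt\sigma$. After the stated number of steps, $\sqrt{E_t}\le5G/\sqrt\sigma$. The distance from $x$ to the minimizer is then at most $\sqrt{2E_t/\sigma}\le8G/\sigma$. ∎
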